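# Identifying Long-Range Causal Effects from Short Windows of a Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compute and estimate causal effects in time series graphs with latent confounders. Jahn, Karnik and Schulman showed that bounded segments of such a graph suffice to decide identifiability. They left open whether the effects themselves can be obtained efficiently and stably. We show that they can when the mechanisms are time-invariant. Consider any periodic graph whose observed variables are discrete and satisfy overlap, with confounders of arbitrary size. Then $n$ trajectories of length $O(\log n/\log\log n)$ determine all identifiable effects, at every horizon $T$, up to error $T^{O(1)}n^{-1/2+O(1/\log\log n)}$. The estimator solves a least-squares problem in time linear in $T$ and needs no Markov, mixing or rank assumption. The window length is optimal up to a constant factor, and the rate is optimal up to the constants in the $O(\cdot)$ terms. We also show that every identifiable effect has a formula with condition number $T^{O(\log T)}$.

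## 1. Introduction

Many causal questions in economics, medicine and climate science concern long stretches of time. One wants to know what a treatment sustained for years does to a final outcome, while the available records are observational and cover a few steps each. Causal time series graphs are a standard model for such questions. A finite set of variables recurs at every step, directed edges record direct influence, bidirected edges record latent confounding, and the pattern of edges repeats in time.

For finite graphs, the ID algorithm decides which effects are determined by the observational distribution and returns a formula for each (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Blondel et al. (2017) apply it to time series, and Gerhardus et al. (2023) project infinite time series graphs onto finite ones. Jahn, Karnik and Schulman (2025) proved that a constant number of past layers suffices to decide identifiability, and that an unidentifiable effect at a long lag forces one at a bounded lag. Their theorem concerns the graph alone. They close by asking whether the effects can be identified efficiently, possibly under time-invariant dynamics, and whether the condition number of identification can be bounded in periodic graphs. There are two obstacles.

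1. The formula for an effect that spans $T$ steps involves exponentially many, exponentially small probabilities. Polynomial sample bounds and good condition numbers are known when the confounded components of the graph have bounded size (Bhattacharyya et al., 2022; Gordon et al., 2021). But a single recurring edge $Y_t\leftrightarrow Y_{t+1}$ creates an infinite component. For general graphs on $p$ vertices, the condition number can be $\exp(p^{\Omega(1)})$ (Schulman and Srivastava, 2016).

2. Time invariance suggests learning a few steps and iterating them. This works when the observed state is Markov (Kallus and Uehara, 2022), or when the query can be assembled from identifiable kernels (Rabel and Runge, 2026). Under serial confounding, the observed process need not be Markov of any order, and its mechanisms are not identifiable. Spectral methods for hidden Markov models (Hsu et al., 2012) assume finitely many hidden states and lower bounds on singular values. Nonparametric causal models grant neither assumption.

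The following result overcomes both obstacles for every periodic graph.

**Theorem 1.** *Let $\mathcal G$ be a periodic causal graph of latency $L$, and fix $q\ge2$ and $\eta>0$. There are a constant $C$ and an algorithm such that the following holds in every time-invariant model on $\mathcal G$ with $q$-valued observed variables and overlap $\eta$.*

1. *Suppose the probability of each configuration of the first $W$ layers is given to within $\delta$. Then the algorithm computes any identifiable effect $P(\mathbf y\mid\operatorname{do}\mathbf x)$ of any horizon $T$, using $Te^{CW}$ arithmetic operations, with error at most*
$$(Te^{W})^{C}\left(\delta+W^{-W/(8L)}\right).$$

2. *Suppose $n\ge C$ independent trajectories of length $\lceil 5L\log n/\log\log n\rceil$ are given. With probability at least $1-1/n$, simultaneously for all $T$, the algorithm estimates every identifiable effect of horizon $T$ with error at most*
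$$T^{C}\,n^{-1/2+C/\log\log n}.$$

The terms used here are defined in Section 2. The treatment and outcome sets may contain any number of variables. The constant $C$ does not depend on the confounders, which may be continuous or infinite-dimensional.

Section 3 shows that the form of these bounds is optimal. On a graph of width three, for $\log n\le T\le n$, the best possible error is
$$n^{-1/2}\exp\Theta\!\left(\log T+\frac{\log n}{\log\log n}\right),$$
even with trajectories of unlimited length. The problem is therefore different from the finite-state case, where a finite window determines everything exactly (Schützenberger, 1961). It also differs from that of an unrestricted persistent hidden state, where rates are polynomially slower than $n^{-1/2}$ even under mixing (Hu and Wager, 2023). Section 3 further treats short experiments, a single stationary trajectory, and the condition number.

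## 2. Preliminaries

Bold letters denote sets of variables and their values. Logarithms are natural.

**Definition 2 (periodic causal graph).** A periodic causal graph $\mathcal G$ of width $w$ is an acyclic directed mixed graph on vertices $X_{i,t}$, where $0\le i<w$ and $t\ge0$. Its directed and bidirected edges are invariant under time shifts, and no directed edge points backwards in time. The vertices with time index $t$ form *layer* $t$. The graph has *latency* $L\ge1$ if no edge joins layers more than $L$ apart.

**Definition 3 (time-invariant model).** A *scope* is a nonempty set of vertices that are pairwise joined by bidirected edges. Singletons are scopes. A model on $\mathcal G$ has independent latent variables $U_{\mathbf S}$, one for each scope $\mathbf S$, with values in arbitrary probability spaces. The observed variables take $q$ values and satisfy
$$X_{i,t}=g_{i,t}\big(\operatorname{Pa}(X_{i,t}),\,(U_{\mathbf S})_{\mathbf S\ni X_{i,t}}\big).$$
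The model is *time-invariant* if the law of $U_{\mathbf S}$ is unchanged when $\mathbf S$ is shifted, and $g_{i,t}$ does not depend on $t$ for $t\ge L$. The mechanisms of the first $L$ layers are arbitrary.

Representing bidirected edges by independent latent variables is the usual convention, and our proofs rely on it.

**Definition 4 (overlap and horizon).** A model has *overlap* $\eta$ if, for each $t$, every configuration of the first $t$ layers has probability at least $\eta^t$. A *query* consists of disjoint finite sets $\mathbf X,\mathbf Y$ with values $\mathbf x,\mathbf y$, and its *effect* is $P(\mathbf y\mid\operatorname{do}\mathbf x)$. It has *horizon* $T$ if $\mathbf X\cup\mathbf Y$ lies in the first $T$ layers.

Overlap constrains only the observed distribution. The mechanisms may be deterministic given the confounders.

**Definition 5 (hedge).** A vertex set is *C-connected* if the bidirected edges inside it connect it. The *C-components* of a set are its maximal C-connected subsets. A *hedge* for a finite C-connected set $\mathbf S$ is a C-connected set $\mathbf F\supsetneq\mathbf S$ in which every vertex has a directed path to $\mathbf S$ inside $\mathbf F$. Paths may have length zero.

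For a finite set $\mathbf S$ and a configuration $\mathbf v$, let $Q[\mathbf S](\mathbf v)$ be the probability that all mechanisms in $\mathbf S$ output their values in $\mathbf v$ when their parents are set according to $\mathbf v$. For a query, let $\mathbf D$ be the set of vertices with a directed path to $\mathbf Y$ that avoids $\mathbf X$.

**Lemma 6 (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006).** *In a finite acyclic directed mixed graph with vertex set $\mathbf V$:*

- *(a) $Q[\mathbf V]=P$, and $Q[\mathbf S]$ is the product of $Q[\mathbf C]$ over the C-components $\mathbf C$ of $\mathbf S$.*
- *(b) If $\mathbf A\subseteq\mathbf S$ and $\operatorname{Pa}(\mathbf A)\cap\mathbf S\subseteq\mathbf A$, then $Q[\mathbf A]=\sum_{\mathbf S\setminus\mathbf A}Q[\mathbf S]$.*
- *(c) $P(\mathbf y\mid\operatorname{do}\mathbf x)=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]$.*
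- *(d) A query is identifiable if and only if no C-component of $\mathbf D$ has a hedge.*

Sums run over the values of the indicated variables. Since $Q[\mathbf S]\ge P$, all these factors are positive when $P$ is. A hedge for a C-component of $\mathbf D$ consists of ancestors of $\mathbf Y$. So the lemma applies to any initial segment of $\mathcal G$ that contains the query, and the criterion in (d) does not depend on the segment. "Identifiable" always refers to this criterion.

**Definition 7 (condition number).** A *formula* $\Psi$ is an expression built from the entries of a table $P$ by sums, products and quotients. Its *condition number* is the least $\kappa$ such that, for all positive tables $P,P'$,
$$|\log\Psi(P)-\log\Psi(P')|\le\kappa\max_{\mathbf v}|\log P(\mathbf v)-\log P'(\mathbf v)|.$$

This bounds the relative condition number of Schulman and Srivastava (2016) at every positive input. The condition number of a sum is at most the maximum over its terms. That of a product or quotient is at most the sum over its factors.

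We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Given operators $M_a$ indexed by a finite alphabet $\Sigma$, put $M_u=M_{a_t}\cdots M_{a_1}$ for a word $u=a_1\cdots a_t$.

**Definition 8 (tame series).** Let $N\ge\max(2,|\Sigma|)$. A family $(M_a)_{a\in\Sigma}$ on a real Hilbert space is *$N$-tame* if
$$\sum_a\|M_a\|_2^2\le N^2\qquad\text{and}\qquad\|M_u\|\le N\ \text{ for all words }u.$$
A function $f$ on words is $N$-tame if $f(u)=\langle\ell,M_u\xi\rangle$ for such a family and for vectors with $\|\ell\|,\|\xi\|\le N$.

**Lemma 9 (Fredholm determinants; Simon, 2005, Chapters 2–3).** *For a trace-class operator $B$, the function $\det(\mathrm{Id}-zB)$ is entire, equals $1$ at $z=0$, and has $t$-th Taylor coefficient at most $\|B\|_1^t/t!$ in absolute value. The determinant is multiplicative, and $\det(\mathrm{Id}+xy^*)=1+\langle y,x\rangle$. Moreover, $\|S^2\|_1\le\|S\|_2^2$.*

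## 3. Results

Group the layers into *blocks* of $L$ consecutive layers. A *letter* states, for each variable of a block, whether it lies in $\mathbf X$, in $\mathbf Y$ or in neither, and gives its value in the first two cases. Queries are then nonempty words over an alphabet $\Sigma$ of size $(2q+1)^{Lw}$. Let $\psi(u)$ be the effect of the query $u$, and define
$$f(u)=\begin{cases}\psi(u)&\text{if $u$ is identifiable,}\\0&\text{otherwise.}\end{cases}$$
Both functions are set to $0$ on the empty word.

We will express long queries through short ones. The difficulty is that short queries spliced from pieces of an identifiable query may be unidentifiable, so their effects are unknown. Replacing them by zero removes this difficulty and preserves the structure we need.

**Proposition 10.** *In every time-invariant model, $\psi$ and $f$ are $N$-tame, where $N$ depends only on $\mathcal G$ and $q$. Suppose the model has overlap $\eta$ and the table of the first $W$ layers is known entrywise to within $\delta$. Then all values $f(u)$ with $|u|\le W/L$ can be computed to within $6^{wW}\eta^{-W}\delta$ in $e^{O(W)}$ operations.*

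For $k\ge1$, put $\rho_k=(24\cdot2^k/k!)^{1/2}$. Note that $\rho_k\le1$ for $k\ge7$.

> **Algorithm 1** (extrapolation from short words).
>
> **Input:** $k\ge7$, $\varepsilon\ge0$, numbers $\hat f(u)$ for $|u|<4k$, and a word $a_1\cdots a_T$.
>
> 1. Form the matrices $\hat H(v,u)=\hat f(uv)$ and $\hat H_a(v,u)=\hat f(uav)$, indexed by words $u,v$ of length less than $2k$.
> 2. Let $\lambda=\varepsilon+\rho_k$, and let $x_0$ be the indicator vector of the empty word.
> 3. Find $x_1,\dots,x_T$ minimizing $\sum_{t=1}^T\big(\|\hat Hx_t-\hat H_{a_t}x_{t-1}\|^2+\lambda^2\|x_t\|^2\big)$.
> 4. Return the entry of $\hat Hx_T$ at the empty word.

The matrices are the Hankel matrices of spectral learning (Hsu et al., 2012). Liu and Moitra (2024) also solve convex problems along a word to keep errors from compounding. Their setting is of finite rank and allows conditional samples after histories of any length.

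**Proposition 11.** *Let $f$ be any $N$-tame function, and suppose $|\hat f(u)-f(u)|\le\varepsilon$ for $|u|<4k$. Then Algorithm 1 returns $f(a_1\cdots a_T)$ to within $(Te^k)^{C}(\varepsilon+\rho_k)$ in $Te^{Ck}$ operations, where $C$ depends only on $N$.*

Part 1 of Theorem 1 follows by taking $k=\lfloor W/(4L)\rfloor$, since $k!\ge(k/e)^k$ gives $\rho_k\le e^{O(W)}W^{-W/(8L)}$. If $k<7$, the claimed error bound exceeds $1$ for large $C$.

For part 2, the chosen length $W$ satisfies $W^{-W/(8L)}\le n^{-1/2}$ for large $n$. By Hoeffding's inequality, the empirical table is accurate to $\delta=\sqrt{\log n/n}$ except with probability $2q^{wW}n^{-2}\le1/n$. Part 1 now gives the claim.

Two other kinds of data are covered as well. In a *stationary model*, the time-invariant equations hold for all $t\in\mathbb Z$ and the observed process is stationary. We also require that the latents with scopes in nonnegative times be independent of the *past*, meaning all other latents together with the observed variables at negative times. Let $\mathcal G^+$ be $\mathcal G$ with bidirected edges added between all vertices of the first $L$ layers.

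**Corollary 12.**

1. *Suppose all effects of horizon $W$ in a time-invariant model are known to within $\delta$, for instance from experiments. Then all effects of horizon $T$, identifiable or not, can be computed with the bounds of Theorem 1(1). Overlap is not needed.*
2. *Suppose a stationary model has overlap $\eta$ and its observed process has summable strong mixing coefficients. Then one trajectory of length $n$ gives the error bound of Theorem 1(2), with probability tending to $1$, for all effects identifiable in $\mathcal G^+$.*

*Proof.* Part 1 is Proposition 11 applied to $\psi$. For part 2, the past acts as one more independent latent variable, which feeds only the first $L$ layers. The proof of Proposition 10 covers this case, with $\mathcal G^+$ in place of $\mathcal G$. The frequency of a configuration among the windows of length $W$ has variance $O(W/n)$. By Chebyshev's inequality, all frequencies are accurate to $\delta=q^{wW}/\sqrt n$ except with probability $O(Wq^{-wW})$. ∎

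Theorem 1 controls absolute errors, with constants that depend on $q$ and $\eta$. Time invariance also controls relative errors, with no such dependence.

**Theorem 13.** *Every identifiable query of horizon $T\ge2$ has a formula in the table of the first $T$ layers that is correct in all time-invariant models with a positive table and has condition number at most $T^{C\log T}$. Here $C$ depends only on $w$ and $L$.*

Finally, each term in Theorem 1 is needed, and so is time invariance.

**Theorem 14.** *There is a periodic graph of width $3$ and latency $1$ with the following properties. Let $q\ge3$, and consider only models with overlap $1/(2q^3)$.*

1. *Let $T\ge m=W+1\ge2$. Two time-invariant models can have the same distribution on the first $W$ layers while an identifiable effect of horizon $T$ differs by at least $\frac18\min(1,\lfloor T/m\rfloor m^{-m})$.*
2. *There is $c=c(q)>0$ such that the following holds for large $n$ and $T\ge\log n$. For every estimator using $n$ independent trajectories of unlimited length, there are a time-invariant model and an identifiable effect of horizon $T$ on which, with probability at least $3/8$, the error is at least*
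$$c\min\Big(1,\ n^{-1/2}\max\big(T^{q/2-1},\,n^{c/\log\log n}\big)\Big).$$
3. *If mechanisms may vary in time and $n\le q^{T-2}/2$, the same statement holds with error $1/8$.*

Together with Theorem 1, part 1 determines the window needed for a small error $\epsilon$ at horizon $T$. It is $\Theta\big(\log(T/\epsilon)/\log\log(T/\epsilon)\big)$, unless this exceeds $T$. Part 2 gives the rate stated in the introduction.

## 4. Proofs

### 4.1. Reading queries as words to show Proposition 10

Each confounder is drawn afresh and acts for a bounded time. This makes the transfer operator from one block to the next Hilbert–Schmidt, however large the confounders are. Identifiability, in turn, can be checked by a finite automaton.

**The function $\psi$ is tame.** Let $\Omega$ be the set of configurations of a block. Let $\omega_b$ be the tuple of latents whose scopes begin in block $b$. The $\omega_b$ are independent with a common law $\mu$, and a scope meets at most two consecutive blocks. Hence, under the intervention described by a letter $a$, the configuration of block $b\ge1$ is
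$$z_b=G_a(z_{b-1},\omega_{b-1},\omega_b),$$
where $G_a$ does not depend on $b$.

Work in the space $L^2$ of functions of $(z,\omega)$, with counting measure in $z$ and $\mu$ in $\omega$. Let $\mathcal K_a$ be the integral operator with kernel
$$\mathcal K_a(z',\omega';z,\omega)=\mathbf 1\big[G_a(z,\omega,\omega')=z'\text{ and $z'$ has the outcome values listed in }a\big].$$
Let $\xi_a(z,\omega)$ be the probability, given $\omega_0=\omega$ and under the intervention in $a$, that block $0$ equals $z$ and has the listed outcome values. By independence of the $\omega_b$, we have $\psi(au)=\langle1,\mathcal K_u\xi_a\rangle$.

The kernel of $\mathcal K_a$ is nonnegative and its sum over $z'$ is at most $1$. Products of such kernels have the same two properties. Thus $\|\mathcal K_u\|_2^2\le|\Omega|$ for nonempty $u$. In the same way, $\|\mathcal K_u\xi_a\|\le1$ for all $u$.

On $\mathbb R\oplus L^2$, define
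$$M_a(s,h)=(0,\,s\xi_a+\mathcal K_ah),\qquad\xi=(1,0),\qquad\ell=(0,1).$$
Then $\psi(u)=\langle\ell,M_u\xi\rangle$ and $\|\ell\|^2=|\Omega|$. Also $\|M_u\|_2^2\le|\Omega|+1$ for nonempty $u$. So $\psi$ is tame.

**The function $f$ is tame.** A set of vertices in the blocks of a word is an $Lw$-tuple of sets of positions. Edges join equal or successive positions according to a fixed rule. The additional edges of $\mathcal G^+$ lie at the first position. Reachability inside a set is expressible in monadic second-order logic, and hence so is the criterion of Lemma 6(d).

By the theorem of Büchi (1960), every set of finite words definable in this logic is accepted by a deterministic finite automaton. This finite-state nature of hedges is also what drives the cutting argument of Jahn, Karnik and Schulman (2025).

Let the automaton for identifiable queries have $s$ states and transition matrices $\Delta_a$. Each $\Delta_u$ has exactly one entry $1$ in each column, so $\|\Delta_u\|_2^2=s$. Tensor $M_a$ with $\Delta_a$, tensor $\xi$ with the initial state, and tensor $\ell$ with the indicator of the accepting states. This represents $f$, and $N=|\Sigma|s(|\Omega|+1)$ suffices for both functions.

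**Short words.** Let $\mathbf V$ be the first $W$ layers and $p=wW$. We first show that if $\mathbf S\subseteq\mathbf V$ is C-connected and has no hedge, then $Q[\mathbf S]$ has a formula with condition number at most $3^p$. We use the fixing operation of Richardson et al. (2023).

Suppose $\mathbf S\subsetneq\mathbf R\subseteq\mathbf V$, and work in the graph induced on $\mathbf R$. We claim that some $X\in\mathbf R\setminus\mathbf S$ has no proper descendant in its own C-component $\mathbf C$. If some vertex outside $\mathbf S$ is childless, take that vertex. Otherwise every vertex has a directed path to $\mathbf S$. Since $\mathbf R$ is not a hedge, it then has a C-component disjoint from $\mathbf S$. Take the last vertex of that component in a topological order.

Let $\mathbf A$ be $\mathbf R$ without the proper descendants of $X$. Then $\mathbf C$ is a C-component of both $\mathbf R$ and $\mathbf A$. By Lemma 6(a), the ratios $Q[\mathbf R\setminus X]/Q[\mathbf R]$ and $Q[\mathbf A\setminus X]/Q[\mathbf A]$ both equal $Q[\mathbf C\setminus X]/Q[\mathbf C]$. Therefore
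$$Q[\mathbf R\setminus X]=Q[\mathbf R]\,Q[\mathbf A\setminus X]\,/\,Q[\mathbf A].$$
By Lemma 6(b), the last two factors are sums of values of $Q[\mathbf R]$. Removing $X$ thus at most triples the condition number. Starting from $\mathbf R=\mathbf V$ gives the bound $3^p$.

By Lemma 6(a) and (c), each identifiable effect of horizon $W$ has a formula with condition number at most $p3^p\le6^p$. Raise all entries of the given table that are below $\eta^W$ to $\eta^W$. The logarithms of the entries are then accurate to $\eta^{-W}\delta$. Evaluate the formula and cap the result at $1$. Since $|x-y|\le|\log x-\log y|$ on $(0,1]$, the error is at most $6^p\eta^{-W}\delta$. For unidentifiable words, output $0$.

There are $e^{O(W)}$ words, and each takes $e^{O(W)}$ operations. ∎

### 4.2. Spanning long words by short ones to show Proposition 11

We show that every vector $M_u\xi$ is very close to a combination of the vectors $M_v\xi$ with $v$ short, and that the coefficients grow only polynomially in $|u|$. The first lemma treats operators of small norm. It is related to the superlinear convergence of Krylov methods for compact operators (Winther, 1980).

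**Lemma 15.** *Suppose $\sum_a\|A_a\|_2^2\le1/2$ and $\|x\|,\|y\|\le1$. For every $k\ge1$,*
$$\sum_{u}\langle y,A_ux\rangle^2\le2\sum_{|u|<2k}\langle y,A_ux\rangle^2+\rho_k^2.$$

*Proof.* Put $S=\sum_aA_a\otimes A_a$, $B=S^2$, $b=(\mathrm{Id}+S)(x\otimes x)$ and $y'=y\otimes y$. Then $\|S\|_2\le1/2$, $\|B\|_1\le1/4$ and $\|b\|\le3/2$. The number $h_t=\langle y',B^tb\rangle$ is the sum of $\langle y,A_ux\rangle^2$ over words of length $2t$ or $2t+1$.

Let $h(z)=\sum_th_tz^t$ and $d(z)=\det(\mathrm{Id}-zB)$. By Lemma 9, for $|z|\le1$,
$$\det\big(\mathrm{Id}-z(B-by'^*)\big)=d(z)\big(1+zh(z)\big).$$
Both $B$ and $B-by'^*$ have trace norm at most $2$. So the coefficient of $z^t$ in $dh$ is at most $2\cdot2^{t+1}/(t+1)!$ in absolute value. Summed over $t\ge k$, these bounds give at most $2e^2\,2^k/k!\le16\cdot2^k/k!$.

Write $|\cdot|$ for the sum of the absolute values of the coefficients of a power series. This norm is submultiplicative, and $|d-1|\le e^{1/4}-1<1/3$. The coefficients of $dh$ below degree $k$ involve only $h_0,\dots,h_{k-1}$. Hence
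$$\tfrac23\sum_th_t\le|dh|\le\tfrac43\sum_{t<k}h_t+16\cdot2^k/k!.$$
Multiplying by $3/2$ proves the lemma. ∎

Tame operators need not have small norm, and their products need not decay. We therefore grade the space into levels according to how hard a direction is to reach by short words. The Hilbert–Schmidt bound leaves room for only boundedly many levels at which the operators are large. Between those levels Lemma 15 applies, and each of them costs a polynomial factor.

The use of exponential weights follows Combes and Thomas (1973). Rescaling nearly triangular products is familiar from the perturbation theory of the joint spectral radius (see Epperlein and Wirth, 2025).

**Lemma 16.** *Let $(M_a)$ be $N$-tame, $\|\xi\|\le1$, $k\ge7$ and $T\ge1$. Define $Rx=\sum_{|v|<2k}x_vM_v\xi$. For every word $u$ with $|u|\le T$, there is a vector $x$ with*
$$\|x\|\le(Te^k)^C\qquad\text{and}\qquad\|M_u\xi-Rx\|\le(Te^k)^C\rho_k,$$
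*where $C$ depends only on $N$.*

*Proof.* Write $\rho=\rho_k$.

**Step 1: levels.** Define
$$\Gamma=\rho^2\,\mathrm{Id}+\sum_v(2N)^{-2|v|}(M_v\xi)(M_v\xi)^*,$$
where $v$ runs over all words. The sum has trace at most $4/3$, so $\rho^2\,\mathrm{Id}\preceq\Gamma\preceq4\,\mathrm{Id}$. Lemma 15, applied to the operators $M_a/(2N)$, gives
$$\Gamma\preceq2(RR^*+\rho^2\,\mathrm{Id}).\tag{1}$$
The definition also gives $\xi\xi^*\preceq\Gamma$ and $M_a\Gamma M_a^*\preceq4N^2\Gamma$. Equivalently, $\|\Gamma^{-1/2}\xi\|\le1$ and $\|\Gamma^{-1/2}M_a\Gamma^{1/2}\|\le2N$.

Let $\Pi_j$ be the spectral projection of $2\Gamma^{-1/2}$ for the interval $[e^j,e^{j+1})$. It vanishes unless $0\le j\le J$, where $J=\lfloor\log(2/\rho)\rfloor$. We call $j$ a *level*, and write $\Pi_I=\sum_{j\in I}\Pi_j$.

Put $D=\sum_je^j\Pi_j$ and $K=2eN$. The operator $D$ commutes with $\Gamma$, and $D\preceq2\Gamma^{-1/2}\preceq eD$. Thus
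$$\|D\xi\|\le2,\qquad\|DM_aD^{-1}\|\le K.$$
For any bounded operator $Z$, we also have
$$\|\Pi_{\ge i}\,Z\,\Pi_{\le j}\|\le e^{j-i}\,\|DZD^{-1}\|.\tag{2}$$
Our goal is to bound $\|DM_u\xi\|$. The trivial bound $2K^{|u|}$ is exponential.

**Step 2: crossing a light interval.** Give level $j$ the *mass* $\sum_a\|\Pi_jM_a\|_2^2$. The total mass is at most $N^2$. Let $m\ge1$ be an integer to be chosen later, and set
$$r=\lceil m\log(4NK)\rceil,\qquad\sigma=2^{1-m}(2K)^{3k}.$$
Let $0\le j<i\le J$, and suppose the interval $I=[j-r,i+r]$ has mass at most $1/8$. We claim that every word $v=a_1\cdots a_m$ satisfies
$$\|\Pi_iM_v\Pi_j\|\le\sigma e^{j-i}.\tag{3}$$

Let $Z_t=M_{a_t}\Pi_IM_{a_{t-1}}\cdots\Pi_IM_{a_1}$. Splitting at the first exit from $I$ gives
$$M_v=Z_m+\sum_{t=1}^{m-1}M_{a_m}\cdots M_{a_{t+1}}\big(\Pi_{<j-r}+\Pi_{>i+r}\big)Z_t.\tag{4}$$

For the first term, put $A_a=2\Pi_IM_a\Pi_I$. These operators satisfy the hypothesis of Lemma 15, and $\|DA_aD^{-1}\|\le2K$. Take unit vectors $x$ in level $j$ and $y$ in level $i$. By (2), every word $v'$ satisfies $|\langle y,A_{v'}x\rangle|\le(2K)^{|v'|}e^{j-i}$. There are at most $N^{2k}$ words of length less than $2k$, and $\rho\le2e^{-J}\le2e^{j-i}$. Lemma 15 therefore yields
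$$\langle y,A_vx\rangle^2\le\big(2N^{2k}(2K)^{4k}+4\big)e^{2(j-i)}\le(2K)^{6k}e^{2(j-i)}.$$
Since $\Pi_iZ_m\Pi_j=2^{-m}\Pi_iA_v\Pi_j$, the first term of (4) contributes at most $2^{-m}(2K)^{3k}e^{j-i}$.

For the other terms, $\|Z_t\|\le N$ because $\|\Pi_IM_a\|\le1$, and $\|M_{a_m}\cdots M_{a_{t+1}}\|\le N$ by tameness. By (2), both
$$\|\Pi_iM_{a_m}\cdots M_{a_{t+1}}\Pi_{<j-r}\|\qquad\text{and}\qquad\|\Pi_{>i+r}Z_t\Pi_j\|$$
are at most $K^me^{-r}e^{j-i}$. These terms contribute at most $2mNK^me^{-r}e^{j-i}\le2^{-m}e^{j-i}$ in total. This proves (3).

**Step 3: flattening the weights.** Scan the levels upwards, and *mark* a level whenever the mass accumulated since the previous mark exceeds $1/8$. There are at most $8N^2$ marks, and every interval without a mark has mass at most $1/8$.

Call a level *blocked* if it lies within distance $2r$ of a mark. Let $\phi(j)$ be the number of unblocked levels in $[1,j]$. Then
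$$0\le j-\phi(j)\le8N^2(4r+1).\tag{5}$$
We claim that, whenever $|v|=m$ and $\phi(i)>\phi(j)$,
$$\|\Pi_iM_v\Pi_j\|\le\sigma e^{\phi(j)-\phi(i)}.\tag{6}$$

If $[j-r,i+r]$ has no mark, this follows from (3), because $\phi(i)-\phi(j)\le i-j$. Otherwise, fix a mark in that interval. Some level of $(j,i]$ lies within distance $r+1$ of this mark. Another level of $(j,i]$ is unblocked, and so lies at distance more than $2r$ from it. All intermediate distances occur, so $(j,i]$ contains at least $r$ blocked levels. Hence $i-j\ge\phi(i)-\phi(j)+r$. Now (6) follows from (2), since $K^me^{-r}\le\sigma$.

**Step 4: long products.** We use the following fact twice. Suppose all products of consecutive operators among $B_1,\dots,B_p$, including the empty product, have norm at most $\Lambda_0$. If each $B_s$ is perturbed by at most $\zeta$ in norm, then the corresponding products have norm at most
$$\sum_s\binom ps\zeta^s\Lambda_0^{s+1}=\Lambda_0(1+\Lambda_0\zeta)^p.\tag{7}$$

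Put $\Phi=\sum_je^{\phi(j)}\Pi_j$, $\zeta=(J+1)^2\sigma$ and $\Lambda=eN(J+1)^2$. Choose $m$ as the least positive integer for which $\Lambda\zeta T\le1$. Since $J=O(k\log k)$, both $m$ and $r$ are $O(k+\log T)$.

Write $u=v_0v_1\cdots v_p$, where $|v_0|<m$ and the other pieces have length $m$. For $s\ge1$, let
$$E_s=\sum_{\phi(i)>\phi(j)}\Pi_iM_{v_s}\Pi_j,\qquad F_s=M_{v_s}-E_s.$$
By (6), both $\|E_s\|$ and $\|\Phi E_s\Phi^{-1}\|$ are at most $\zeta$.

By tameness and (7), any product $F$ of consecutive $F_s$ has norm at most $eN$. No $F_s$ increases $\phi$, so $\Pi_iF\Pi_j=0$ whenever $\phi(i)>\phi(j)$. Conjugation by $\Phi$ multiplies each remaining block of $F$ by a factor at most $1$. Thus $\|\Phi F\Phi^{-1}\|\le\Lambda$.

Now apply (7) to the operators $\Phi F_s\Phi^{-1}$ and the perturbations $\Phi E_s\Phi^{-1}$. This gives $\|\Phi M_{v_1\cdots v_p}\Phi^{-1}\|\le e\Lambda$. Also $\|\Phi M_{v_0}\xi\|\le\|DM_{v_0}\xi\|\le2K^m$. Using (5), we conclude that
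$$\|DM_u\xi\|\le e^{8N^2(4r+1)}\cdot e\Lambda\cdot2K^m=(Te^k)^{O(1)}.$$

**Step 5: the coefficients.** Let $y=(RR^*+\rho^2\,\mathrm{Id})^{-1}M_u\xi$ and $x=R^*y$. Then $M_u\xi-Rx=\rho^2y$. Inverting (1) gives
$$\|x\|^2+\rho^2\|y\|^2=\langle y,M_u\xi\rangle\le2\|\Gamma^{-1/2}M_u\xi\|^2\le\tfrac{e^2}{2}\|DM_u\xi\|^2.$$
Both claims now follow from Step 4. ∎

*Proof of Proposition 11.* Write $\alpha\lesssim\beta$ if $\alpha\le(Te^k)^C\beta$ for some $C$ depending only on $N$. By scaling, Lemma 16 also holds for starting vectors of norm at most $N$.

Define $O$ by $(Oh)_v=\langle\ell,M_vh\rangle$ for $|v|<2k$. The exact versions of the matrices in Algorithm 1 are $H=OR$ and $H_a=OM_aR$. We have $\|R\|,\|O\|\lesssim1$ and $\|\hat H-H\|,\|\hat H_a-H_a\|\lesssim\lambda$.

Let $\xi_t=M_{a_1\cdots a_t}\xi$. Lemma 16 gives $\xi_t=R\bar x_t+e_t$ with $\|\bar x_t\|\lesssim1$ and $\|e_t\|\lesssim\lambda$. For $t=0$ we take $\bar x_0=x_0$ and $e_0=0$. Since
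$$H\bar x_t-H_{a_t}\bar x_{t-1}=O(M_{a_t}e_{t-1}-e_t),$$
the objective of Algorithm 1 at $(\bar x_t)$ is $\lesssim\lambda^2$.

The minimizer $(x_t)$ therefore satisfies $\|x_t\|\lesssim1$ and $\|\hat Hx_t-\hat H_{a_t}x_{t-1}\|\lesssim\lambda$. Put $d_t=Rx_t-M_{a_t}Rx_{t-1}$. Since $Od_t=Hx_t-H_{a_t}x_{t-1}$, we obtain
$$\|d_t\|\lesssim1,\qquad\|Od_t\|\lesssim\lambda.$$
Telescoping gives
$$\langle\ell,Rx_T\rangle-f(a_1\cdots a_T)=\sum_{t=1}^T\big\langle M^*_{a_{t+1}\cdots a_T}\ell,\ d_t\big\rangle.$$

The adjoint family $(M_a^*)$ is also $N$-tame, and the set of words of length less than $2k$ is closed under reversal. So Lemma 16 gives $M^*_{a_{t+1}\cdots a_T}\ell=O^*y_t+e'_t$, with $\|y_t\|\lesssim1$ and $\|e'_t\|\lesssim\lambda$. Each summand equals $\langle y_t,Od_t\rangle+\langle e'_t,d_t\rangle$, which is $\lesssim\lambda$ in absolute value.

Finally, $\langle\ell,Rx_T\rangle$ is the entry of $Hx_T$ at the empty word, and this differs from the output by $\lesssim\lambda$. This proves the error bound.

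The normal equations of the least-squares problem are positive definite and block tridiagonal, with $T$ blocks of size at most $N^{2k}$. They can be solved in $Te^{O(k)}$ operations. ∎

### 4.3. Shifting C-components to show Theorem 13

The ID algorithm repeatedly discards C-components. A short component can be moved close to time $0$, where it is cheaper to identify. Only boundedly many discarded components are long.

Call a finite C-connected set *free* if it has no hedge. Shifting a free set to earlier times keeps it free, because a hedge for the shifted set could be shifted forward again. Let $\kappa(T)$ be the least number such that, for every free set $\mathbf S$ in the first $T$ layers, $Q[\mathbf S]$ has a formula with condition number at most $\kappa(T)$. The formula must use only the table of these layers and be correct in all time-invariant models with a positive table. Section 4.1 shows that $\kappa(T)\le3^{wT}$.

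Let $T>8L$, and let $\mathbf S$ be such a set. Let $\mathbf C_0$ be the first $T$ layers. In round $j\ge1$, let $\mathbf A_j$ be the set of vertices with a directed path to $\mathbf S$ inside $\mathbf C_{j-1}$. Let $\mathbf C_j$ be the C-component of $\mathbf A_j$ that contains $\mathbf S$. The other C-components of $\mathbf A_j$ are *discarded*. Since $\mathbf S$ is free, the process ends at $\mathbf S$.

Every component $\mathbf B$ discarded in round $j$ is free. Indeed, a hedge $\mathbf F$ for $\mathbf B$ lies in $\mathbf C_0$. If $\mathbf F\subseteq\mathbf C_{i-1}$ with $i\le j$, then $\mathbf F\subseteq\mathbf A_i$, because all its vertices reach $\mathbf B\subseteq\mathbf A_i$ inside $\mathbf F$. If moreover $i<j$, then C-connectedness gives $\mathbf F\subseteq\mathbf C_i$. By induction $\mathbf F\subseteq\mathbf A_j$, which forces $\mathbf F=\mathbf B$, a contradiction.

Call $\mathbf B$ *long* if its first and last layers are at least $T/2$ apart, and *short* otherwise. A long component meets the $L$ layers starting at $\lfloor T/2\rfloor$. Discarded components are disjoint, so at most $Lw$ of them are long.

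Let $T'=\lceil T/2\rceil+L$, which is at most $3T/4$. A short component that begins after layer $L$ can be shifted to begin at layer $L$. By time invariance, this only renames the arguments of its factor $Q[\mathbf B]$. After this shift, every short component is free and lies in the first $T'$ layers. Its factor therefore has a formula with condition number at most $\kappa(T')$.

Passing from $Q[\mathbf C_{j-1}]$ to $Q[\mathbf A_j]$ is a summation, by Lemma 6(b). To pass to $Q[\mathbf C_j]$, we distinguish two cases.

- If round $j$ discards only short components, divide $Q[\mathbf A_j]$ by their factors. Each adds at most $\kappa(T')$ to the condition number.
- Otherwise, order $\mathbf A_j$ topologically and write $\mathbf A_j^{\le X}$ and $\mathbf A_j^{<X}$ for its initial segments. Lemma 6(a) gives the formula of Tian and Pearl,
$$Q[\mathbf C_j]=\prod_{X\in\mathbf C_j}Q[\mathbf A_j^{\le X}]\,/\,Q[\mathbf A_j^{<X}].$$
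Each factor is a sum of values of $Q[\mathbf A_j]$, so the condition number is multiplied by at most $2wT$.

The second case occurs at most $Lw$ times. Hence
$$\kappa(T)\le(2wT)^{Lw}\big(1+wT\kappa(T')\big).$$
The recursion has depth $O(\log T)$, so $\log\kappa(T)=O(\log^2T)$. By Lemma 6, every identifiable effect has a formula with condition number at most $wT\kappa(T)$. ∎

### 4.4. Hiding a machine to show Theorem 14

The graph has rows $X,Z,Y$. Its directed edges are $X_t\to Z_t$, $Z_t\to Z_{t+1}$ and $Z_t\to Y_t$. Bidirected edges join the vertices $Z_t,Y_t,Z_{t+1}$ pairwise. Values lie in $\mathbb Z_q$.

Every intervention on the row $X$ is identifiable. Indeed, a hedge for a C-component of $\mathbf D$ must contain an intervened vertex, and no $X_t$ has a bidirected edge.

The $X_t$ are independent and uniform. The latent of the scope $\{Z_t,Y_t,Z_{t+1}\}$ consists of a uniform pad $\pi_t\in\mathbb Z_q$ and an independent label $U_t$. Consider a machine with at most $q$ states, one of which is called $\star$. Its initial state $s_0$ is a function of $U_0$, and $s_t$ is a function of $s_{t-1},X_t,U_{t-1},U_t$.

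Set $Z_t=s_t+\pi_t$. This is a valid mechanism, since $s_{t-1}=Z_{t-1}-\pi_{t-1}$. The mechanism of $Y_t$ recovers $s_t$ in the same way. If $s_t=\star$, it outputs $0$ with probability $\beta\le1/2$. In all other cases it outputs a uniform value. Because of the pads, the row $Z$ is uniform and independent of the other rows and of the labels. So the model has overlap $1/(2q^3)$.

We compare the model with parameter $\beta$ to the one with parameter $0$. The effect of interest is the probability of $Y_\tau=0$ when $X_0,\dots,X_\tau$ are all set to $1$. If $p$ is the probability of $s_\tau=\star$ under this intervention, the two effects differ by at least $\beta p/2$.

Let $\nu$ be the expected number of visits to $\star$ without intervention. Condition on the rows $X,Z$ and the labels, and bound each term by the $\chi^2$-divergence. For the laws of entire trajectories, this gives
$$\mathrm{KL}(P_\beta\,\|\,P_0)\le q\beta^2\nu.\tag{8}$$
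If $n\,\mathrm{KL}(P_\beta\|P_0)\le1/8$, Pinsker's inequality bounds the total variation distance between the two samples by $1/4$. Any estimator then errs by at least $\beta p/4$, with probability at least $3/8$, in one of the two models.

**Part 1.** Let the labels be uniform on $\{1,\dots,m\}$. The machine waits for $m$ consecutive labels $1,2,\dots,m$ and then stays in $\star$ forever. Three states suffice: the machine sees $U_{t-1}$ and $U_t$, so it only has to remember whether the current run is intact. The state $\star$ cannot occur before time $m-1=W$, so the two models agree on the first $W$ layers. At $\tau=T-1$,
$$p\ge1-(1-m^{-m})^{\lfloor T/m\rfloor}\ge\tfrac12\min\big(1,\lfloor T/m\rfloor m^{-m}\big).$$
Take $\beta=1/2$.

**Part 2, dependence on $T$.** Let $d=q-2$, and let the labels be uniform on $\{1,\dots,T\}$. The machine is a counter that starts at $0$, advances when $U_t=1$, and stops at $\star=d$. It moves to a permanent dead state as soon as $X_t\ne1$ for some $t\ge1$.

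At $\tau=T-1$, we have $p=\Pr[\mathrm{Bin}(T-1,1/T)\ge d]$. For large $T$ this is bounded below in terms of $q$. Meanwhile,
$$\nu\le\sum_tq^{-t}\binom td T^{-d}\le2T^{-d}.$$
By (8), the choice $\beta=\min\big(1/2,\,T^{d/2}/\sqrt{16qn}\big)$ gives the first bound.

**Part 2, dependence on $n$.** Let $m$ be the largest integer with $m^m\le n^{1/4}$. Then $m=\Theta(\log n/\log\log n)$ and $m\le T$. Use the labels of part 1. The machine now enters $\star$ only if $(U_0,\dots,U_{m-1})=(1,\dots,m)$ and $X_1=\dots=X_{m-1}=1$. It dies after any failure and after visiting $\star$. Three states again suffice, and $p=m^{-m}$ at $\tau=m-1$.

The two observed laws differ only in the conditional law of $Y_{m-1}$, and only on the event $X_1=\dots=X_{m-1}=1$. On that event, the uniform law is mixed with a point mass of weight $\beta p$. Therefore
$$\mathrm{KL}(P_\beta\,\|\,P_0)\le q^{2-m}(\beta p)^2.$$
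Choose $\beta$ so that $\beta p=q^{m/2-1}/\sqrt{8n}$. Then $\beta\le n^{-1/4+o(1)}\le1/2$ for large $n$, and the second bound follows.

**Part 3.** This is the standard combination lock (see Krishnamurthy et al., 2016). A time-varying machine enters $\star$ only at time $T-1$, and does so exactly when $X_1=\dots=X_{T-1}=1$. Then $p=1$ and $\nu=q^{1-T}$. Apply (8) with $\beta=1/2$. ∎

## 5. Discussion

Our exponent $C$ is very large, because it depends on the size of the automaton that recognizes identifiable queries. This automaton is used only in the analysis and is never built by the algorithm. Theorem 14 shows that the exponent of $T$ must grow at least linearly in $q$. Its true dependence on the width and latency remains to be determined.

Bounded latency is essential. A hidden state that is both persistent and of unrestricted size can store a clock, and can therefore simulate the time-varying machine of Theorem 14(3). Confounders of bounded lifetime can keep time only with the small probabilities seen in Theorem 14(1), however large their state spaces are. For a single stationary trajectory, Corollary 12 covers effects that remain identifiable when the initial layers are fully confounded. It does not cover effects whose identification uses the entire infinite past.

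Finally, Theorem 13 bounds the condition number by $T^{O(\log T)}$ under time-invariant mechanisms. We do not know whether this can be lowered to a polynomial, and our argument gives no such bound when only the graph is periodic.
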